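# Recovering Distribution Shifts with Ranks and Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A cause $X$ and an effect $Y$ are observed before and after a change. The law of $X$ is replaced by an equivalent one, the mechanism generating $Y$ stays the same, and only the ranks within each sample are recorded. We ask whether these ranks reveal how far the marginal distributions have moved, and show that they do. If the first copula has a bounded density, the two copulas determine the shift of the effect, and also that of the cause when the mechanism is injective. If the density is continuous and positive, any change in the copula also determines the causal direction. For smooth mechanisms and possibly discontinuous covariate densities we find the minimax rates in supremum norm. The rate is $(\log n/n)^{1/3}$ for the cause. For the effect it is $(n\kappa^2+n^{2/3})^{-1/2}$, where $\kappa$ measures how far the mechanism is from being additive after a transformation. Thus, for every non-additive mechanism, within-sample ranks compare the two outcome distributions at the same root-$n$ rate as the raw data. An explicit estimator attains both rates without knowing the mechanism or $\kappa$.

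## 1 Introduction

Data collected at different times are often not on a common scale. Instruments are recalibrated, examinations are rewritten, and some quantities are released only as percentiles. The order of the observations within each sample survives, but comparisons between samples become fragile (Bond and Lang, 2013). For a single variable nothing can be done, since the ranks of a continuous sample have the same law whatever its distribution.

For two variables the ranks carry the copula, which is usually described as the part of a distribution that is free of its marginals. Gavioli-Akilagun, Wood and Quinzan (2026), henceforth GWQ, build on this view. They detect changes in the mechanism linking $X$ to $Y$, given confounders $\boldsymbol Z$, through a kernel distance $Q$ between conditional copulas. However, a marginal can change in two ways. Rescaling $X$ leaves the copula fixed, whereas feeding a different distribution of $X$ into the same mechanism generally does not. The second kind of change therefore leaves a trace in the ranks.

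In this work we ask whether that trace is enough to reconstruct the change: *if the mechanism is invariant but unknown, do the two copulas determine how the marginals moved, and how accurately can the movement be estimated?* We prove identification without any smoothness, describe the exceptions, and determine the minimax rates. The outcome shift can be estimated at the parametric rate exactly when the mechanism is not an additive noise model up to transformation.

### 1.1 Related work

That selection on one variable alters correlations has been known since Pearson (1903). Theorem 3.3 and Proposition 3.4(ii) of GWQ state that an unchanged mechanism gives unchanged conditional copulas, and hence $Q=0$. This is correct when the law of $X$ given $\boldsymbol Z$ is also unchanged. Corollary 3.3 below shows that, for injective mechanisms with bounded copula density, it is correct only then.

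Unknown monotone changes of scale are studied in nonlinear difference-in-differences. Athey and Imbens (2006) recover them from a control group. The closest work to ours is D'Haultfœuille, Hoderlein and Sasaki (2023), who replace the control group by a point where the two distribution functions of $X$ cross. They obtain non-parametric rates, and note that the parametric rate is available in principle when the two functions agree on an interval. They allow $X$ to be endogenous but observe it on a common scale, so neither model contains the other. Our pilot estimator is their quantile matching, applied at an end point of the support. Our identification result needs no crossing point, and our root-$n$ rate needs no interval of agreement.

Several tools are borrowed. Identification by iterating monotone maps appears in Torgovitsky (2015) and D'Haultfœuille and Février (2015). Applying Hölder's theorem to groups of rescalings is classical in measurement theory (Narens, 1981). Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015) use the ratio of the partial derivatives of a conditional distribution function to estimate transformation models at rate root-$n$. There the factorization of this ratio delivers the parametric rate, while here it is the only obstruction to it. Our final estimation step is a one-step correction in the sense of Bickel et al. (1993).

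Changes across environments are a standard source of causal information (Tian and Pearl, 2001; Peters, Bühlmann and Meinshausen, 2016; Montagna and Locatello, 2026), with the variables measured on common scales. Jørgensen and Hauberg (2020) advocate invariance to reparametrization within a single environment. Finally, uncoupled regression (Rigollet and Weed, 2019) is the opposite problem to ours: the marginals are observed and the coupling is not. We know of no earlier identification result or rate for recovering marginal shifts from two copulas.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, and $\mu\sim\nu$ for measures with the same null sets. The symbols $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to functions on the unit interval or square. The identity map is $\mathrm{id}$, and $\phi^k$ is the $k$-th iterate of $\phi$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$, and the meaning of "large $n$", depend only on the constant $L$ of Assumption 3.6.

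## 2 Preliminaries

This section introduces the objects that ranks reveal and the objects that we wish to recover.

### 2.1 Mechanisms and conditional copulas

Let $(X,Y,\boldsymbol Z)$ and $(X',Y',\boldsymbol Z')$ describe the environments $e=0$ and $e=1$, before and after the change. Except in Corollaries 3.3 and 3.9, we condition on a fixed value $\boldsymbol z$ of the confounders and suppress it. The *mechanism* is
$$H(x,y)=\mathbb P\big(Y\le y\mid do(X=x,\boldsymbol Z=\boldsymbol z)\big).$$
Under the causal assumptions of GWQ, this is the conditional distribution function of $Y$.

We write $F_e$ and $G_e$ for the distribution functions of the cause and the effect, always assumed continuous, and $\mathcal C_e$ for their copula. For $(U,V)\sim\mathcal C_e$ we put $h_e(u,v)=\mathbb P(V\le v\mid U=u)$. The quantity studied by GWQ is
$$Q=\int\operatorname{MMD}^2\big[\mathcal C_{0,\boldsymbol z},\mathcal C_{1,\boldsymbol z}\big]\,\mathrm d\Lambda(\boldsymbol z),$$
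with a characteristic kernel. It vanishes exactly when the conditional copulas agree $\Lambda$-almost everywhere.

### 2.2 Relative distributions

Ranks cannot reveal units, so the most one can hope to learn is the position of each new marginal relative to the old one (Handcock and Morris, 1999).

**Definition 2.1 (Shifts).** The *cause shift* $S$ and the *effect shift* $R$ are the distribution functions of $F_0(X')$ and $G_0(Y')$. That is, $S=F_1\circ F_0^{-1}$ and $R=G_1\circ G_0^{-1}$.

For example, $R(1/2)$ is the fraction of new outcomes below the old median, and $\int_0^1R=\mathbb P(Y'\le Y)$ for independent $Y$ and $Y'$.

## 3 Methodology

We first state the problem and solve it at the population level. We then construct an estimator and give matching upper and lower bounds. All proofs are in Appendix B.

### 3.1 Problem statement

We observe independent samples from the two environments. Each variable in each sample may have passed through its own unknown increasing transformation, so we use only within-sample ranks. The goal is to recover $S$ and $R$ under the following assumption.

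**Assumption 3.1 (Invariant mechanism; overlap).** Both environments have the same mechanism $H$, and $\mathrm dF_0\sim\mathrm dF_1$.

A triple $(H,F_0,F_1)$ that satisfies Assumption 3.1 and produces the copulas $(\mathcal C_0,\mathcal C_1)$ is called a *representation* of that pair. A *reverse representation* is defined by exchanging the roles of $X$ and $Y$. Lemma B.4 shows that the shifts of every representation satisfy
$$h_1\big(S(u),R(v)\big)=h_0(u,v)\quad\text{for almost every }u\text{ and all }v.\tag{1}$$

### 3.2 Shift identification using copulas

Call $\mathcal C_0$ *injective* if $u\mapsto h_0(u,\cdot)$ is one-to-one off a null set, so that different causes produce different outcome laws.

**Theorem 3.2 (Copulas determine the shifts).** Suppose that $\mathcal C_0$ has a bounded density. Then all representations of $(\mathcal C_0,\mathcal C_1)$ have the same effect shift. If $\mathcal C_0$ is also injective, they have the same cause shift.

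No continuity in $x$ is needed, and the supports may be unbounded. The case $\mathcal C_0=\mathcal C_1$ tells us what $Q$ measures when the mechanism is fixed.

**Corollary 3.3 ($Q$ detects every covariate shift).** Suppose that, for $\Lambda$-almost every $\boldsymbol z$, Assumption 3.1 holds and $\mathcal C_{0,\boldsymbol z}$ is injective with bounded density. Then $Q=0$ if and only if $\mathbb P_{X\mid\boldsymbol Z=\boldsymbol z}=\mathbb P_{X'\mid\boldsymbol Z'=\boldsymbol z}$ for $\Lambda$-almost every $\boldsymbol z$.

With an unbounded density identification can fail, but for continuous injective mechanisms it fails by at most one parameter. Let $\Gamma$ be the group of pairs $(\phi,\psi)$ of increasing homeomorphisms of $(0,1)$ such that $h_0(\phi(u),\psi(v))=h_0(u,v)$ for all $u,v$.

**Proposition 3.4 (The exceptions).** Suppose that $h_0$ is continuous on $(0,1)^2$ and that the maps $h_0(u,\cdot)$ are distinct homeomorphisms of $(0,1)$. The shifts of any two representations satisfy $(S,R)=(S^*\circ\phi,R^*\circ\psi)$ for some $(\phi,\psi)\in\Gamma$. The group $\Gamma$ is trivial, infinite cyclic, or a one-parameter group $(\phi_t,\psi_t)_{t\in\mathbb R}$. In the last case, for $(U,V)\sim\mathcal C_0$,
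$$V=\psi_{A(U)}(\varepsilon),$$
where $A:(0,1)\to\mathbb R$ is a homeomorphism and $\varepsilon$ is independent of $U$.

So far we have assumed it known which variable is the cause. A change in the copula supplies this information too.

**Theorem 3.5 (Copulas determine the direction).** Suppose that $\mathcal C_0$ has a continuous, strictly positive density on $[0,1]^2$. If $(\mathcal C_0,\mathcal C_1)$ has both a representation and a reverse representation, then $\mathcal C_1=\mathcal C_0$.

### 3.3 Estimation via matched rank blocks

Let each environment supply $2n$ i.i.d. observations, and impose the following conditions.

**Assumption 3.6 (Regularity).** The variables take values in $[0,1]$, the common mechanism satisfies $H(x,0)=0$, and for some $L\ge2$:

1. the partial derivatives $H_x,H_y$ are bounded by $L$ and $L$-Lipschitz on $[0,1]^2$, and $H_y\ge1/L$;
2. $\|H(x,\cdot)-H(x',\cdot)\|_2\ge|x-x'|/L$ for all $x,x'$;
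3. $F_0$ and $F_1$ have densities with values in $[1/L,L]$.

The mechanism need not be monotone in $x$, and the covariate densities need not be continuous.

Split each sample into a *pilot half* and a *main half*. Within each half, replace the data by their ranks divided by $n$. For an interval $I$, consider the pilot observations of environment $e$ whose $X$-rank lies in $I$, and let $\tilde h_e(I,v)$ be the fraction of them whose $Y$-rank is at most $v$. Define $\hat h_e(I,v)$ in the same way from the main half. Put
$$m=\lceil(n/\log n)^{1/3}\rceil,\qquad M=\lceil n^{1/5}\rceil,\qquad\tau=n^{-1/3},\qquad I_j=\big(\tfrac{j-1}m,\tfrac jm\big].$$
Let $J(t)$ be the interval $(\frac{l-1}M,\frac lM]$ containing $t$, with $l=1$ when $t=0$. Let $J^+(t)$ be its translate by $2/M$, or by $-2/M$ if the former leaves $(0,1]$. Ties below are resolved by taking the smallest minimizer.

**Step 1 (Pilot).** The smallest causes in the two samples are nearly equal, so we match their outcomes:
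$$\tilde R_w(v)=\operatorname*{arg\,min}_{r\in\{0,1/n,\dots,1\}}\big|\tilde h_1((0,w],r)-\tilde h_0((0,w],v)\big|,\qquad\tilde R=\tilde R_\tau.$$

**Step 2 (Matching).** Pair each block of the first sample with the most similar block of the second:
$$\pi(j)=\operatorname*{arg\,min}_{l\in[m]}\big\|\tilde h_1(I_l,\tilde R_{1/m}(\cdot))-\tilde h_0(I_j,\cdot)\big\|_\infty.$$
Set $\hat S=\pi(j)/m$ on $I_j$, and $\hat S(0)=0$.

**Step 3 (Slopes).** Let $\tilde p_j(v)$ be $M$ times the increment of $\tilde h_1(J(\pi(j)/m),\cdot)$ across the interval $J(\tilde R(v))$. Let $\tilde d_j$ be the function
$$\big\{\tilde h_0(J^+(j/m),\cdot)-\tilde h_0(J(j/m),\cdot)\big\}\big/\tilde p_j,$$
normalized so that $\|\tilde d_j\|_2=1$.

**Step 4 (Correction).** From the main halves form
$$W_j=\big\{\hat h_1(I_{\pi(j)},\tilde R(\cdot))-\hat h_0(I_j,\cdot)\big\}\big/\tilde p_j.$$
Let $\hat\beta$ be the function $f$ that, jointly with $\alpha\in\mathbb R^m$, minimizes
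$$\frac1m\sum_{j=1}^m\|W_j-f-\alpha_j\tilde d_j\|_2^2+\tau\|f\|_2^2.\tag{2}$$
Set $\hat R=\tilde R-\hat\beta$, truncated to $[0,1]$, and $\hat R(1)=1$. If a denominator vanishes, set $\hat R=\tilde R$.

The functions $W_j$ and $\tilde d_j$ are constant on the intervals $[i/n,(i+1)/n)$, and hence so is $\hat\beta$. Thus (2) is a finite ridge regression.

The idea is that matched blocks differ for two reasons. The pilot error $\tilde R-R$ contributes the same function to every $W_j$. The mismatch in $X$ contributes an unknown multiple of $\tilde d_j$. These contributions can be separated when the directions $\tilde d_j$ are not all parallel.

### 3.4 Consistency and rates

The rate depends on
$$\theta(x,y)=-\frac{H_x(x,y)}{H_y(x,y)},\qquad\kappa(H)=\inf_{a,b\in L^2[0,1]}\big\|\theta-a\otimes b\big\|_2,$$
where $(a\otimes b)(x,y)=a(x)b(y)$. The function $\theta$ is the slope of the conditional quantile curve through $(x,y)$.

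We call $H$ *additive* if $\kappa(H)=0$. Kernels of rank at most one form a closed set, so this means that $\theta=a\otimes b$. In that case let $A(x)=\int_0^xa$, and let $\psi_t$ be the flow of the vector field $b$. Then $H(x,\psi_{A(x)}(y))$ has zero derivative in $x$, so $Y=\psi_{A(X)}(\varepsilon)$ with $\varepsilon$ independent of $X$. If $b$ has no zero in $(0,1)$ and $B'=1/b$, this is the transformation model $B(Y)=A(X)+B(\varepsilon)$.

**Theorem 3.7 (Rates of convergence).** Under Assumption 3.6, for large $n$,
$$\mathbb E\|\hat R-R\|_\infty^2\lesssim\frac1{n\,\kappa(H)^2+n^{2/3}},\qquad\mathbb E\|\hat S-S\|_\infty^2\lesssim\Big(\frac{\log n}n\Big)^{2/3}.$$

These rates cannot be improved even if the mechanism is known. Fix $H$, take $F_0$ uniform, and put
$$\mathcal R_n(H)=\inf_{\check R}\sup_{F_1}\mathbb E\|\check R-R\|_\infty.$$
The infimum is over functions of the within-sample ranks, and the supremum is over $F_1$ with density in $[1/2,2]$. Define $\mathcal S_n(H)$ likewise for $S$.

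**Theorem 3.8 (Lower bounds).** For large $n$, the following hold for mechanisms satisfying Assumption 3.6.

1. Every $H$ has $\mathcal S_n(H)\gtrsim(\log n/n)^{1/3}$ and $\mathcal R_n(H)\gtrsim n^{-1/2}$.
2. Every additive $H$ has $\mathcal R_n(H)\gtrsim n^{-1/3}$.
3. There are absolute constants $L_0,\kappa_0>0$ such that, for $L\ge L_0$ and each $\kappa\in[0,\kappa_0]$, some $H$ with $\kappa(H)=\kappa$ has $\mathcal R_n(H)\gtrsim(n\kappa^2+n^{2/3})^{-1/2}$.

For each fixed mechanism, the optimal rate for the effect shift is therefore $n^{-1/3}$ if it is additive and $n^{-1/2}$ otherwise. Over the class $\{\kappa(H)\ge\kappa\}$ the minimax rate is $(n\kappa^2+n^{2/3})^{-1/2}$, uniformly in $\kappa\le\kappa_0$ and without logarithmic factors. The transition occurs at $\kappa\asymp n^{-1/6}$. The term $n^{2/3}$ is the information at the edge of the support, and $n\kappa^2$ is the information in its interior.

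Continuous confounders can be handled with nearest neighbour ranks of the kind used by GWQ.

**Corollary 3.9 (Continuous confounders).** Let each sample consist of $n$ i.i.d. triples, and let Assumption 3.6 hold at $\boldsymbol z$. Suppose that there are $s,d_0,C>0$ such that, in both environments,

- the ball of radius $r\le1$ around $\boldsymbol z$ has probability at least $r^{d_0}/C$;
- the $\chi^2$-divergence of the conditional law of $(X,Y)$ at any $\boldsymbol z'$ from that at $\boldsymbol z$ is at most $C\|\boldsymbol z'-\boldsymbol z\|^{2s}$.

Compute $\hat R$ from the $2k_n$ nearest neighbours of $\boldsymbol z$ in each sample, with $k_n\asymp n^{2s/(2s+d_0)}$. Then
$$\|\hat R-R\|_\infty=\mathcal O_{\mathbb P}\big((k_n\kappa(H)^2+k_n^{2/3})^{-1/2}\big).$$

For a non-additive mechanism this is $n^{-s/(2s+d_0)}$, the classical rate for pointwise regression from raw data (Stone, 1980).

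## 4 Examples

We illustrate the three regimes with one mechanism each.

**Not identified.** Let $Y=aX+\varepsilon$ with $a>0$, standard normal noise, and $X\sim\mathcal N(\mu_e,\sigma_e^2)$ in environment $e$. The copula is Gaussian with correlation $a\sigma_e/(1+a^2\sigma_e^2)^{1/2}$. A change of mean is invisible, which is the last case of Proposition 3.4. Tripling $\sigma_e$ has the same effect on the copula as tripling $a$. Hence the conditional copulas of GWQ's change scenario `PEF02` also arise with no change of mechanism.

**Cube-root rate.** Let $X\in[0,1]$ and $\operatorname{logit}Y=X+\varepsilon$ with logistic noise. Then $H(x,y)=y/\{y+(1-y)e^x\}$ and $\theta=y(1-y)$. Both shifts are identified, and the optimal rate for $R$ is $n^{-1/3}$.

**Parametric rate.** Let $H(x,y)=y+\frac12(1-2x)y(1-y)$, which gives a Farlie–Gumbel–Morgenstern copula for uniform $X$. Here
$$\theta(x,y)=\frac{y(1-y)}{1+\frac12(1-2x)(1-2y)}$$
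does not factorize. So $\mathbb P(Y'\le Y)$ can be estimated at rate $n^{-1/2}$, although no $Y'$ is ever compared with any $Y$.

## 5 Discussion

We have shown that, under an invariant mechanism, a pair of copulas encodes the movement of the marginals (Theorem 3.2) and the causal direction (Theorem 3.5). Theorems 3.7 and 3.8 give the exact rates at which that movement can be learned. In particular, a change in the conditional copula is not by itself evidence of a change in the mechanism.

The results have limitations. Invariance is assumed rather than tested. The rates require a common compact support and an injective mechanism, although identification of $R$ requires neither. Between the two extreme rates, the lower bound concerns the worst mechanism with a given $\kappa$. Finally, we have not derived a limiting distribution or studied the estimator in small samples.

# Supplementary materials

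## A Necessity of the assumptions

**Overlap.** Place any two copulas on the disjoint squares $[0,1]^2$ and $[2,3]^2$. One mechanism generates both laws, and either square can be assigned to the first environment. Without overlap, even the sign of the shift is unidentified.

**Bounded density.** The Gaussian copula with correlation $\rho>0$ has density in $L^p$, $p>1$, whenever $\rho<1/(p-1)$. By the first example of Section 4, boundedness in Theorem 3.2 cannot be replaced by any $L^p$ condition with $p<\infty$. Any two Gaussian copulas with correlations in $(0,1)$ have a representation, and by symmetry a reverse one. So Theorem 3.5 fails if continuity holds only on the open square.

**Injectivity.** If $Y$ does not depend on $X$, both copulas are the independence copula whatever $S$ may be.

## B Proofs

### B.1 External results and preliminary lemmas

**Theorem B.1 (Hölder; see Navas, 2011, Section 2.2).** Consider a group of increasing homeomorphisms of an open interval in which only the identity has a fixed point. With the pointwise order, it is isomorphic as an ordered group to a subgroup of $(\mathbb R,+)$.

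**Lemma B.2 (Testing bounds; Tsybakov, 2009, Theorems 2.2 and 2.5).** Let the laws $P_0,\dots,P_N$ have parameters at mutual distance at least $\delta$. Every estimator has maximal expected error at least $c\delta$ in each of two cases:

- $N=1$ and $\mathrm{KL}(P_1,P_0)\le C$, with $c>0$ depending only on $C$;
- $N\ge2$ and $\max_l\mathrm{KL}(P_l,P_0)\le(\log N)/10$, with $c>0$ absolute.

We also use the symmetrization, bounded differences and Bernstein inequalities (Boucheron, Lugosi and Massart, 2013). The last concerns an average of $N$ independent centred variables bounded by one, with variances at most $\sigma^2$. Its modulus exceeds $\sigma\sqrt{2t/N}+t/N$ with probability at most $2e^{-t}$.

**Lemma B.3 (Weighted empirical process).** For independent real variables $V_i$ and constants $w_i$, put $\sigma^2=\sum_iw_i^2$ and
$$T=\sup_v\Big|\sum_iw_i\{\mathbf 1(V_i\le v)-\mathbb P(V_i\le v)\}\Big|.$$
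Then $\mathbb ET^2\le16\sigma^2$, and $\mathbb P(T>(4+t)\sigma)\le e^{-2t^2}$ for $t>0$.

*Proof.* Symmetrization costs a factor $4$ in the second moment. After conditioning on the $V_i$ and sorting them, the supremum is at most the largest modulus of the partial sums of independent signed weights. Doob's inequality costs another factor $4$. The tail bound follows from bounded differences with constants $|w_i|$. ∎

**Lemma B.4 (Basic identity).** In any representation, $S$ and $R$ are increasing homeomorphisms of $[0,1]$, absolutely continuous together with their inverses. Moreover $F_1=S\circ F_0$, the map $(S,R)$ sends the law $\mathrm dS(u)\,h_0(u,\mathrm dv)$ to $\mathcal C_1$, and (1) holds.

*Proof.* By Assumption 3.1 the two joint laws are equivalent. Hence $F_0(X')$ and $G_0(Y')$ have laws equivalent to Lebesgue measure, which gives the first claim. The event $F_0(X')=F_0(x)$ is null, so $F_1(x)=S(F_0(x))$. Likewise $G_1=R\circ G_0$.

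Under both laws, the cause is almost surely recovered from its image under $F_0$ by applying $F_0^{-1}$. Thus $G_0(Y')$ given $F_0(X')$ has the same conditional law as $G_0(Y)$ given $F_0(X)$, namely $h_0$. Applying $(S,R)$ to $(F_0(X'),G_0(Y'))$ gives $(F_1(X'),G_1(Y'))\sim\mathcal C_1$. Comparing conditional laws gives (1). ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

Let $(S,R)$ and $(S^*,R^*)$ come from two representations. Put $\phi=(S^*)^{-1}\circ S$ and $\psi=(R^*)^{-1}\circ R$. These maps and their inverses preserve null sets, so two applications of (1) give
$$h_0(\phi(u),\psi(v))=h_0(u,v)\quad\text{for almost every }u\text{ and all }v.\tag{3}$$
For the same reason (3) can be iterated. If $B$ bounds the density of $\mathcal C_0$, then for almost every $u$ and all $k$ and $v$,
$$\begin{aligned}|h_0(u,\psi(v))-h_0(u,v)|&=|h_0(\phi^k(u),\psi^{k+1}(v))-h_0(\phi^k(u),\psi^k(v))|\\&\le B\,|\psi^{k+1}(v)-\psi^k(v)|.\end{aligned}$$
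The sequence $\psi^k(v)$ is monotone and bounded, so the right side tends to zero. Hence $h_0(u,\psi(v))=h_0(u,v)$. Integrating over $u$ gives $\psi(v)=v$, that is, $R=R^*$.

Now (3) reads $h_0(\phi(u),\cdot)=h_0(u,\cdot)$. If $\mathcal C_0$ is injective, then $\phi=\mathrm{id}$ almost everywhere, and by continuity everywhere. This proves the theorem.

For the corollary, fix $\boldsymbol z$. If $F_1=F_0$, the copulas agree. If the copulas agree, then $(H,F_0,F_0)$ is a second representation, so $S=\mathrm{id}$ and $F_1=F_0$. ∎

### B.3 Proof of Proposition 3.4

Identity (3) extends to all $u$ by continuity, which gives the first claim.

Suppose that $(\phi,\psi)\in\Gamma$ and $\phi(u)=u$ for some $u$. Then $\psi=\mathrm{id}$ because $h_0(u,\cdot)$ is one-to-one, and so $\phi=\mathrm{id}$ because the sections of $h_0$ are distinct. By Theorem B.1 we may write $\Gamma=(\phi_t,\psi_t)_{t\in D}$ for a subgroup $D$ of $\mathbb R$, with $\phi_t$ strictly increasing in $t$. If $D$ is neither trivial nor cyclic it is dense, and we assume this from now on.

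Fix $t\in\mathbb R$ and take $t_k\uparrow t$ in $D$. Then $\phi_{t_k}$ and $\phi_{-t_k}$ converge pointwise to nondecreasing maps $\phi$ and $\bar\phi$. These take values in $(0,1)$, because some element of $D$ exceeds $t$. Moreover,
$$\psi_{t_k}=h_0(\phi_{t_k}(\tfrac12),\cdot)^{-1}\circ h_0(\tfrac12,\cdot)$$
converges pointwise to the homeomorphism $\psi=h_0(\phi(\frac12),\cdot)^{-1}\circ h_0(\frac12,\cdot)$, and the inverses converge to $\psi^{-1}$. In the limit,
$$h_0(\phi(u),\psi(v))=h_0(u,v)=h_0(\bar\phi(u),\psi^{-1}(v)).$$
Since the sections are distinct, $\phi\circ\bar\phi=\bar\phi\circ\phi=\mathrm{id}$. Thus $(\phi,\psi)\in\Gamma$. Its index is at least every $t_k$ and at most every element of $D$ above $t$, so it equals $t$.

Hence $D=\mathbb R$ and $t\mapsto\phi_t(\frac12)$ is left continuous. Decreasing sequences give right continuity. The image of this map is an interval, and an end point inside $(0,1)$ would be fixed by every $\phi_t$. So the image is $(0,1)$. Let $A$ be the inverse map. Then $h_0(u,\psi_{A(u)}(v))=h_0(\frac12,v)$, which says that $\varepsilon=\psi_{A(U)}^{-1}(V)$ is independent of $U$. ∎

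### B.4 Proof of Theorem 3.5

Let $c$ be the density of $\mathcal C_0$. Let $(S,R)$ be the shifts of $X$ and $Y$ in the representation, and $(S^*,R^*)$ those in the reverse representation. By Lemma B.4, these pairs respectively send
$$P=c(u,v)\,\mathrm dS(u)\,\mathrm dv\qquad\text{and}\qquad P^*=c(u,v)\,\mathrm du\,\mathrm dR^*(v)$$
to $\mathcal C_1$. So $(\phi,\psi)=(S^{-1}\circ S^*,R^{-1}\circ R^*)$ sends $P^*$ to $P$. Changing variables, we have almost everywhere
$$c(\phi(u),\psi(v))\,(S^*)'(u)\,\psi'(v)=c(u,v)\,(R^*)'(v).\tag{4}$$
The ratio $r(u,v)=c(\phi(u),\psi(v))/c(u,v)$ is therefore almost everywhere a function of $u$ times a function of $v$. By continuity, $r(u,v)r(u',v')=r(u,v')r(u',v)$ holds everywhere. Since $\phi(0)=\psi(0)=0$, the odds ratio
$$O(u,v)=\frac{c(u,v)\,c(0,0)}{c(u,0)\,c(0,v)}$$
satisfies $O(\phi(u),\psi(v))=O(u,v)$. By iteration and uniform continuity,
$$O(\phi(u),v)-O(u,v)=O(\phi^{k+1}(u),\psi^k(v))-O(\phi^k(u),\psi^k(v))\longrightarrow0.$$
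Thus $c(\phi(u),\cdot)$ is proportional to $c(u,\cdot)$. Both integrate to one, so they are equal. Symmetrically, $c(\cdot,\psi(v))=c(\cdot,v)$.

Now (4) reduces to $(S^*)'(u)\psi'(v)=(R^*)'(v)$. Integrating in each variable gives $S^*=\mathrm{id}$ and $\psi=R^*$. So $\mathcal C_1$ is the image of $P^*=c(u,\psi(v))\,\mathrm du\,\mathrm d\psi(v)$ under $(\mathrm{id},\psi)$, which is $\mathcal C_0$. ∎

### B.5 Proof of Theorem 3.7

The densities $g_e=\int H_y(x,\cdot)\,\mathrm dF_e(x)$ are Lipschitz and lie in $[1/L,L]$. Hence $\Phi_e(x,v)=H(x,G_e^{-1}(v))$ has a bounded Lipschitz gradient, $\partial_2\Phi_e\asymp1$, and $\Phi_1(x,R(v))=\Phi_0(x,v)$. With $y=G_0^{-1}(v)$, define
$$p(x,v)=\partial_2\Phi_1(x,R(v)),\qquad T(x,v)=\frac{\partial_1\Phi_0(x,v)}{p(x,v)}=-\theta(x,y)\,g_1(y).\tag{5}$$
Both functions are bounded and Lipschitz, and $p\asymp1$. Part 2 of Assumption 3.6 gives $\|H_x(x,\cdot)\|_2\ge1/L$, so $\|T(x,\cdot)\|_2\asymp1$. Put
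$$x_j=F_0^{-1}(j/m),\qquad p_j=p(x_j,\cdot),\qquad d_j=T(x_j,\cdot)/\|T(x_j,\cdot)\|_2.$$
Let $\epsilon=n^{-1/3}\sqrt{\log n}$ and $\omega=n^{-1/5}\sqrt{\log n}$. We will use
$$1/m\lesssim\epsilon,\qquad\epsilon^2+\epsilon\omega\lesssim n^{-1/2},\qquad\omega^2\lesssim\tau.\tag{6}$$
All remainders below are uniform in $j$ and $v\in[0,1)$.

**Block expansion.** Fix one half sample from environment $e$. Let $\Delta$ be $1/n$ plus the largest distance between $i/n$ and the $i$-th order statistic of the $F_e(X)$'s or of the $G_e(Y)$'s. By Lemma B.3, $\mathbb E\Delta^2\lesssim1/n$. When several halves are involved, $\Delta$ denotes the largest of their values.

Every interval $I$ of $X$-ranks used by the estimator has length at least $\tau$ and contains $n_I\asymp n|I|$ ranks. Let $\bar X_I$ be the mean of the corresponding $X_i$. Summing over the same observations, put
$$\xi_I(v)=\frac1{n_I}\sum_i\big\{\mathbf 1(G_e(Y_i)\le v)-\Phi_e(X_i,v)\big\}.$$
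Given the $X$'s, the summands are independent and centred.

Let $\hat v$ be the $\lfloor nv\rfloor$-th order statistic of the $G_e(Y)$'s, or zero if $v<1/n$. Then $|\hat v-v|\le\Delta$, and a $Y$-rank is at most $v$ exactly when $G_e(Y_i)\le\hat v$. The $X_i$ in the block lie within $\mathcal O(|I|+\Delta)$ of each other, and the linear terms of a Taylor expansion around $\bar X_I$ cancel. The block statistic $\tilde h_e(I,v)$ or $\hat h_e(I,v)$ therefore equals
$$\Phi_e(\bar X_I,v)+\xi_I(\hat v)+\mathcal O(|I|^2+\Delta).\tag{7}$$

With probability $1-\mathcal O(n^{-2})$, simultaneously for all intervals used,
$$\Delta\lesssim\sqrt{\frac{\log n}n},\qquad\|\xi_I\|_\infty\lesssim\sqrt{\frac{\log n}{n|I|}},\qquad\sup_v|\xi_I(\hat v)-\xi_I(v)|\lesssim n^{-1/2}.\tag{8}$$
The first two bounds follow from Lemma B.3. For the third, take two points of the grid $\{i/n\}$ at distance $\mathcal O(\sqrt{\log n/n})$. The increment of $\xi_I$ between them averages $n_I\gtrsim n^{2/3}$ terms, each of conditional variance $\mathcal O(\sqrt{\log n/n})$. By Bernstein's inequality with $t=5\log n$ and a union bound, all such increments are $\mathcal O(n^{-7/12}\log n)$. Monotonicity of the indicators extends this off the grid, at a cost of $\mathcal O(1/n)$.

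Let $E_0$ be the event that (8) holds for both pilot halves, and let $E\subseteq E_0$ be the event that it holds for all four halves. Both losses are at most one, so we may ignore the complement of $E$.

**Pilot.** Let $w\in\{\tau,1/m\}$. By (7), $\tilde h_e((0,w],v)=\Phi_e(0,v)+\mathcal O(\delta_w)$, where $\delta_w$ is $w+\Delta$ plus the larger of the two pilot values of $\|\xi_{(0,w]}\|_\infty$. The candidate $r=\lfloor nR(v)\rfloor/n$ makes the criterion in Step 1 of order $\delta_w$. Hence $|\Phi_1(0,\tilde R_w(v))-\Phi_1(0,R(v))|\lesssim\delta_w$, and so $\|\tilde R_w-R\|_\infty\lesssim\delta_w$. Writing $\beta=\tilde R-R$, Lemma B.3 gives
$$\mathbb E\|\beta\|_\infty^2\lesssim\tau^2+(n\tau)^{-1}\lesssim n^{-2/3}.\tag{9}$$
On $E_0$ we also have $\|\beta\|_\infty\lesssim\epsilon$ and $\|\tilde R_{1/m}-R\|_\infty\lesssim1/m$.

**Matching.** Put $x_l'=F_1^{-1}(l/m)$. On $E_0$, the criterion in Step 2 equals
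$$\|H(x_l',\cdot)-H(x_j,\cdot)\|_\infty+\mathcal O(1/m).$$
Some $x_l'$ lies within $L/m$ of $x_j$, so the minimum is $\mathcal O(1/m)$. Part 2 of Assumption 3.6 then gives
$$|x'_{\pi(j)}-x_j|\lesssim1/m,\qquad|\pi(j)/m-S(j/m)|\lesssim1/m.\tag{10}$$
Since $S$ is Lipschitz, this proves the bound for $\hat S$. Since $S^{-1}$ is Lipschitz, it also shows that $\pi$ takes each value $\mathcal O(1)$ times.

**Slopes.** On $E_0$, a pilot statistic with $|I|=1/M$ equals $\Phi_e(\bar X_I,v)+\mathcal O(\omega/M)$. By (10), the block means used in Step 3 are within $\mathcal O(1/M)$ of $x_j$. The interval $J(\tilde R(v))$ is within $\mathcal O(1/M)$ of $R(v)$. Hence $\tilde p_j=p_j+\mathcal O(\omega)$.

The intervals $J(j/m)$ and $J^+(j/m)$ are separated by a gap of length $1/M$, which dominates $\Delta$. So their block means differ by $\lambda_j/M$ with $|\lambda_j|\asymp1$, and
$$M\big\{\tilde h_0(J^+(j/m),v)-\tilde h_0(J(j/m),v)\big\}=\lambda_j\,\partial_1\Phi_0(x_j,v)+\mathcal O(\omega).$$
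Thus no denominator vanishes on $E_0$. After a change of sign of $\tilde d_j$, which does not affect (2), we have
$$\|\tilde p_j-p_j\|_\infty+\|\tilde d_j-d_j\|_\infty\lesssim\omega.\tag{11}$$

**Linearization.** Let $\xi^e_I$ denote the processes of the main halves, and put
$$\zeta_j(v)=\xi^1_{I_{\pi(j)}}(\tilde R(v))-\xi^0_{I_j}(v).$$
On $E$ we have $\|\zeta_j\|_\infty\lesssim\epsilon$, and both block means entering $W_j$ lie within $\mathcal O(1/m)$ of $x_j$. Let $a_j$ be the mean from environment $1$ minus that from environment $0$. Use (7) and (8), and expand $\Phi_1$ around $(x_j,R(v))$. The numerator of $W_j$ becomes
$$p_j\beta+a_j\,\partial_1\Phi_0(x_j,\cdot)+\zeta_j+\mathcal O(\epsilon^2+n^{-1/2}+\Delta).$$
The first three terms are $\mathcal O(\epsilon)$. By (6) and (11), there are scalars $\alpha_j$ such that, on $E$,
$$W_j=\beta+\alpha_j\tilde d_j+\zeta_j/p_j+r_j,\qquad r^*:=\max_j\|r_j\|_\infty\lesssim n^{-1/2}+\Delta.\tag{12}$$

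**The normal equation.** Let $\tilde\Pi_jf=f-\langle f,\tilde d_j\rangle\tilde d_j$ and $\mathsf A=m^{-1}\sum_j\tilde\Pi_j$. Minimizing (2) first over $\alpha$ gives $(\mathsf A+\tau)\hat\beta=m^{-1}\sum_j\tilde\Pi_jW_j$. By (12), the error $D=\hat\beta-\beta$ satisfies, pointwise,
$$(\mathsf A+\tau)D=-\tau\beta+\bar r+\Xi,\qquad\bar r=\frac1m\sum_j\tilde\Pi_jr_j,\qquad\Xi=\frac1m\sum_j\tilde\Pi_j(\zeta_j/p_j).\tag{13}$$
The operator $\mathsf B=\mathrm{id}-\mathsf A$ is positive semidefinite with trace one. Let $b$ be a leading unit eigenvector of $\mathsf B$, and put $\gamma=\langle b,\mathsf Ab\rangle+\tau\le2$. Then $\gamma$ is the smallest eigenvalue of $\mathsf A+\tau$, and $\mathsf A\ge1/2$ on $b^\perp$.

We claim that on $E_0$,
$$\gamma\gtrsim\kappa(H)^2+\tau.\tag{14}$$
Indeed,
$$\langle b,\mathsf Ab\rangle=\frac1m\sum_j\big(1-\langle b,\tilde d_j\rangle^2\big)=\frac1m\sum_j\operatorname{dist}(\tilde d_j,\mathbb Rb)^2.$$
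For $x\in[x_{j-1},x_j]$, an interval of length at most $L/m$, (11) gives
$$\operatorname{dist}(T(x,\cdot),\mathbb Rb)\lesssim\operatorname{dist}(\tilde d_j,\mathbb Rb)+\omega.$$
With $a(x)=\langle T(x,\cdot),b\rangle$ we obtain $\|T-a\otimes b\|_2^2\lesssim\langle b,\mathsf Ab\rangle+\omega^2\lesssim\gamma$. By (5), substituting $v=G_0(y)$ and dividing by $-g_1(y)$ turns $T$ into $\theta$. This operation preserves products and changes norms by bounded factors. Hence $\kappa(H)^2\lesssim\gamma$, proving (14).

**Deterministic error bound.** For $\|f\|_2=1$ and $q=(\mathsf A+\tau)^{-1}f$, the Cauchy–Schwarz inequality gives
$$|\langle q,\bar r\rangle|\le\frac{r^*}m\sum_j\|\tilde\Pi_jq\|_2\le r^*\langle q,\mathsf Aq\rangle^{1/2}\le r^*\gamma^{-1/2}.$$
Thus $\|(\mathsf A+\tau)^{-1}\bar r\|_2\le r^*\gamma^{-1/2}$. Also $\tau/\gamma\le(\tau/\gamma)^{1/2}$. Splitting $\Xi$ along $b$ and $b^\perp$, we obtain from (13)
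$$\|D\|_2\le\gamma^{-1/2}\big(\sqrt\tau\|\beta\|_\infty+r^*\big)+\gamma^{-1}|\langle b,\Xi\rangle|+2\|\Xi\|_2.$$
Equation (13) can be rewritten as $(1+\tau)D=\mathsf BD-\tau\beta+\bar r+\Xi$. Since $\|\tilde d_j\|_\infty\lesssim1$, we have $\|\mathsf BD\|_\infty\lesssim\|D\|_2$ and $\|\bar r\|_\infty\lesssim r^*$. So on $E$,
$$\|D\|_\infty\lesssim\gamma^{-1/2}\Big(\sqrt\tau\|\beta\|_\infty+r^*+\gamma^{-1/2}|\langle b,\Xi\rangle|+\|\Xi\|_\infty\Big).\tag{15}$$

**Stochastic terms.** We show that each term in the bracket of (15), restricted to $E$, has second moment $\mathcal O(1/n)$. For the first two this follows from (9) and (12).

For the others, let $\mathbb E_*$ denote expectation given the pilot halves and all the $X$'s, and work on $E_0$. By (10), $[m]$ splits into $\mathcal O(1)$ classes on each of which $\pi$ is injective. Within a class the $\zeta_j$ are conditionally independent and centred. For any subset $\mathcal J$ of a class, Lemma B.3 gives
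$$\mathbb E_*\Big\|\sum_{j\in\mathcal J}\zeta_j\Big\|_\infty^2\lesssim|\mathcal J|\,m/n.\tag{16}$$
Since $\langle b,\Xi\rangle=m^{-1}\sum_j\langle\tilde\Pi_jb,\zeta_j/p_j\rangle$, adding variances within each class yields
$$\mathbb E_*\langle b,\Xi\rangle^2\lesssim\frac1{m^2}\sum_j\|\tilde\Pi_jb\|_2^2\,\frac mn=\frac{\langle b,\mathsf Ab\rangle}n\le\frac\gamma n.$$
This handles the third term.

For the fourth, let $\mathsf T_jf=f/p_j-\langle f/p_j,d_j\rangle d_j$. By (11), on $E$ we have $\Xi=m^{-1}\sum_j\mathsf T_j\zeta_j+\mathcal O(\epsilon\omega)$. As operators in the supremum norm, $\|\mathsf T_j\|\lesssim1$ and $\|\mathsf T_{j+1}-\mathsf T_j\|\lesssim1/m$. Summation by parts gives
$$\|\Xi\|_\infty\lesssim\max_{l\in[m]}\Big\|\frac1m\sum_{j\le l}\zeta_j\Big\|_\infty+n^{-1/2}.$$
Within each class, the norms of the partial sums form a submartingale. By Doob's inequality and (16), the maximum has conditional second moment $\mathcal O(1/n)$.

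Finally, $\|\hat R-R\|_\infty\le\|D\|_\infty$ on $E$. Combining (14) and (15),
$$\mathbb E\|\hat R-R\|_\infty^2\lesssim\frac1{n(\kappa(H)^2+\tau)}+\frac1{n^2}\lesssim\frac1{n\kappa(H)^2+n^{2/3}}.\qquad∎$$

### B.6 Proof of Theorem 3.8

The baseline hypothesis is $F_1=F_0$, for which $S=R=\mathrm{id}$. The first sample has the same law under all hypotheses, and $\|R-\mathrm{id}\|_\infty=\|G_1-G_0\|_\infty$.

Let $\phi,\psi$ be increasing homeomorphisms of $[0,1]$ with slopes in $[1/2,2]$, and consider the alternative $F_1=\phi^{-1}$. Replacing $(X',Y')$ by $(\phi^{-1}(X'),\psi^{-1}(Y'))$ preserves ranks. The new pair has a uniform first coordinate and conditional distribution function $H(\phi(u),\psi(y))$. Suppose that
$$D(u,y)=H(\phi(u),\psi(y))-H(u,y)$$
is $\ell(u)$-Lipschitz in $y$. The density of the new pair then differs from the baseline density $H_y\ge1/L$ by at most $\ell(u)$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, the laws of the ranks satisfy
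$$\mathrm{KL}\le2nL\int_0^1\ell(u)^2\,\mathrm du.\tag{17}$$

*Proof of part 1.* Divide $[0,1]$ into $N$ equal intervals. Take $\psi=\mathrm{id}$, and let $\phi_l-\mathrm{id}$ be the tent function with slopes $\pm1/2$ on the $l$-th interval. The cause shifts $\phi_l^{-1}$ and $\mathrm{id}$ are at mutual distance $1/(4N)$, and (17) is $\mathcal O(n/N^3)$. Lemma B.2 with $N=\lceil C(n/\log n)^{1/3}\rceil$ and $C$ large gives the bound for $\mathcal S_n$.

For $\mathcal R_n$, put $w=1/(4L^2)$ and give $F_1$ the density $1+n^{-1/2}(\mathbf 1_{[0,w]}-\mathbf 1_{[1-w,1]})$. The divergence of the raw data from the baseline is at most $2$, while
$$\|G_1-G_0\|_\infty\ge n^{-1/2}w\big(\|H(0,\cdot)-H(1,\cdot)\|_\infty-2Lw\big)\ge n^{-1/2}w/(2L).$$
Lemma B.2 applies again. ∎

The other two parts move the data along an approximate symmetry of the mechanism.

**Lemma B.5 (Approximate symmetries).** Let $a,b$ be functions on $[0,1]$ that are bounded by $K$ and $K$-Lipschitz, with $b(0)=b(1)=0$ and $\|b\|_\infty\ge1/K$. Suppose that
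$$\rho(x,y)=a(x)H_x(x,y)+b(y)H_y(x,y)$$
is $\lambda$-Lipschitz in $y$ for each $x$. For small $\lambda\ge0$ and large $n$, we have $\mathcal R_n(H)\gtrsim(n\lambda^2+n^{2/3})^{-1/2}$. All constants and thresholds depend only on $K$ and $L$.

*Proof.* Put $\delta=(n\lambda^2+n^{2/3})^{-1/2}$ and
$$a_\delta(x)=a(x)\min\Big\{1,\frac x{4K\delta},\frac{1-x}{4K\delta}\Big\}.$$
This function vanishes at $0$ and $1$ and has Lipschitz constant at most $K+1/(4\delta)$. Let $\phi_t$ and $\psi_t$ be the flows of $a_\delta$ and $b$. By Grönwall's inequality, for $0\le t\le\delta$ their slopes lie between $e^{-K\delta-1/4}$ and $e^{K\delta+1/4}$, hence in $[1/2,2]$. With $(\phi,\psi)=(\phi_\delta,\psi_\delta)$,
$$D(u,y)=\int_0^\delta\big\{\rho+(a_\delta-a)H_x\big\}(\phi_t(u),\psi_t(y))\,\mathrm dt.$$
The second term vanishes unless $u$ is within $5K\delta$ of $\{0,1\}$. We may therefore take $\ell\lesssim\delta$ on that set and $\ell=2\delta\lambda$ elsewhere. By (17), $\mathrm{KL}\lesssim n\delta^2\lambda^2+n\delta^3\lesssim1$.

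Since $D(u,0)=0$, we also have, for all $y$,
$$|G_1(\psi(y))-G_0(y)|=\Big|\int_0^1D(u,y)\,\mathrm du\Big|\le\int_0^1\ell\lesssim\delta(\lambda+\delta).$$
At a point $y^*$ maximizing $|b|$, we have $|\psi(y^*)-y^*|\ge\delta/K-K^2\delta^2$. As $g_1\ge1/L$, this gives $|G_1(\psi(y^*))-G_1(y^*)|\gtrsim\delta$. For small $\lambda$ and $\delta$ it follows that $|G_1(y^*)-G_0(y^*)|\gtrsim\delta$. Lemma B.2 completes the proof. ∎

*Proof of part 2.* Put $b=\theta(0,\cdot)$, which is Lipschitz and vanishes at $0$ and $1$. Recall that $\|\theta(x,\cdot)\|_2\asymp1$. Additivity and continuity give $\theta(x,y)=\alpha(x)b(y)$, where $\alpha(x)=\langle\theta(x,\cdot),b\rangle/\|b\|_2^2$ is Lipschitz and $|\alpha|\asymp1$. With $a=1/\alpha$ we have $\rho=0$, so Lemma B.5 applies with $\lambda=0$. ∎

*Proof of part 3.* For $t\in[0,1/2]$ write $w=y(1-y)$ and
$$H^t(x,y)=\frac y{y+(1-y)e^{x(1-ty)}}.$$
This function is smooth in $(t,x,y)$. With $P=H^t(1-H^t)\asymp w$, its derivatives are $H^t_x=-P(1-ty)$ and $H^t_y=P(1/w+tx)$. Hence Assumption 3.6 holds with an absolute constant $L_0$.

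For $a=1$ and $b=w$ we get $\rho=tP(y+xw)$. So for small $t$, Lemma B.5 applies with $\lambda\lesssim t$.

It remains to compare $t$ with $\kappa(H^t)$. We have $\theta=B(y)/(1+txw)$ with $B(y)=w(1-ty)$. Writing $w'=y'(1-y')$,
$$\theta(x,y)\theta(x',y')-\theta(x,y')\theta(x',y)=\frac{-t\,B(y)B(y')(x-x')(w-w')}{(1+txw)(1+txw')(1+tx'w)(1+tx'w')}.$$
The norm of this function in $L^2([0,1]^4)$ is at least a constant times $t$. The left side vanishes when $\theta$ is replaced by its best rank-one approximation, whose norm is at most $\|\theta\|_2$. So its norm is at most $4\|\theta\|_2\,\kappa(H^t)$, and $\kappa(H^t)\gtrsim t$.

Finally, $\kappa(H^t)$ is continuous in $t$ and vanishes at $t=0$. Every sufficiently small $\kappa$ therefore equals $\kappa(H^t)$ for some $t\lesssim\kappa$, and the claim follows. ∎

### B.7 Proof of Corollary 3.9

For a large constant $C'$, the ball of radius $r_n=C'(k_n/n)^{1/d_0}$ around $\boldsymbol z$ contains on average at least $4k_n$ points of each sample. By Chebyshev's inequality, it contains all the selected neighbours with probability tending to one.

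Condition on the confounders, on this event, breaking ties by index. The selected pairs are independent. Let $\mathcal L$ be the likelihood ratio of their joint law with respect to i.i.d. sampling at $\boldsymbol z$ in each environment. Under the latter law,
$$\mathbb E\mathcal L^2\le(1+Cr_n^{2s})^{4k_n},$$
which is bounded by the choice of $k_n$. By the Cauchy–Schwarz inequality and Theorem 3.7, the conditional expectation of $\|\hat R-R\|_\infty$ is at most a constant times $(k_n\kappa(H)^2+k_n^{2/3})^{-1/2}$. Markov's inequality gives the result. ∎
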